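\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\norm}[1]{\left\Vert #1\right\Vert}

\begin{document}

\title{A dimension-free Loomis--Whitney inequality for influences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $f$ be a function of $n$ i.i.d.\ random variables, and let the influence $I_f(i)$ be the
probability that $f$ still depends on the $i$th variable once the others are fixed. The proof of
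Talagrand's variance bound controls the low levels of the Efron--Stein decomposition of $f$ by
influences, with constants that depend on the distribution. Kiss showed that a proposed
distribution-free version of the bound is false.

We find the estimate for the low levels that holds for all distributions. If $0\le f\le1$ and $d\ge3$
is an integer, the weight of $f$ on the levels $1,\ldots,d$ is at most $K^d\sum_iI_f(i)^{d/(d-1)}$,
where $K$ is universal, and the exponent is optimal. This follows from a mixed-norm inequality for
square integrable functions, which extends an additive form of the Loomis--Whitney inequality from
$d$ variables to any number of them. If, in addition, all influences are at most $\delta$ and
$d\le1+\log(1/\delta)$, then the weight is at most $(K/d)\,\delta^{1/(d-1)}\sum_iI_f(i)$, which is
sharp up to the value of $K$.

As a consequence, for $[0,1]$-valued functions with influences at most $n^{-\alpha}$, where
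$0<\alpha<1$ is fixed, the Efron--Stein bound improves, up to an additive $o(1)$, by the factor
$\lceil1/(1-\alpha)\rceil$, and in general by no more.
\end{abstract}

\section{Introduction and statement of results}

\subsection{Statement of the main results}

Consider a probability space $(\Omega,\mathcal F,\mu)$ and a real valued function
$f\in L^2(\Omega^n,\mu^n)$. We write $\E_i$ for integration in the $i$th coordinate, and put
$\Delta_if=f-\E_if$. The Efron--Stein decomposition of $f$ is the orthogonal sum
\[
  f=\sum_{S\subseteq\{1,\ldots,n\}}f_S,\qquad f_S=\prod_{i\in S}\Delta_i\prod_{i\notin S}\E_i\,f .
\]
The weight of $f$ on the levels up to $d$, and its noise stability with parameter $\rho\in(0,1)$, are
\[
  W_d(f)=\sum_{1\le|S|\le d}\norm{f_S}_2^2,\qquad
  \Stab_\rho(f)=\sum_{S\ne\emptyset}\rho^{|S|}\norm{f_S}_2^2 .
\]
The latter is the covariance of the values of $f$ before and after each coordinate is resampled with
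probability $1-\rho$. Since $\sum_i\norm{\Delta_if}_2^2=\sum_S|S|\norm{f_S}_2^2$, for every integer
$d\ge0$ we have
\begin{equation}
  \Var(f)\le W_d(f)+\frac1{d+1}\sum_{i=1}^n\norm{\Delta_if}_2^2. \label{eq:ES}
\end{equation}
The case $d=0$ is the Efron--Stein inequality \cite{ES}, and bounds on $W_d(f)$ lead to improvements
of it. By estimating the low levels with hypercontractivity, Talagrand \cite{Tal} (for $|\Omega|=2$)
and Kiss \cite{Kiss} obtained the following; see also \cite{CEL}.

\begin{thm}[Theorem 1.3 of \cite{Kiss}]\label{thm:kiss}
If $\Omega$ is finite and its smallest atom has mass $p_{min}>0$, then, with a universal constant $K$,
\[
  \Var(f)\le K\log(1/p_{min})\sum_{i=1}^n
  \frac{\norm{\Delta_if}_2^2}{\log\left(e\norm{\Delta_if}_2/\norm{\Delta_if}_1\right)} .
\]
\end{thm}

On a general space, the influence of the $i$th variable in the sense of \cite{BKKKL} is
\[
  I_f(i)=\mu^n\left(\E_i|\Delta_if|>0\right),
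\]
the probability that $f$ is not almost surely constant on a random line in direction $i$. It was
claimed in \cite{Hat} that $\Var(f)\le10\sum_i\norm{\Delta_if}_2^2/\log(1/I_f(i))$ on every product
space. Kiss \cite{Kiss} refuted this with the indicator of a small square in $[0,1]^2$, and the claim
has since been withdrawn (see the erratum in \cite{Hat}). The faulty step was a bound on the low
levels with constants independent of $\mu$, and the repair in \cite{Kiss} brings $p_{min}$ back.

This suggests a question: \emph{what do the influences say about $W_d(f)$ when nothing at all is
assumed about $\mu$?} We show that the square of \cite{Kiss} and its higher dimensional versions are
essentially the worst case. For $1\le p<\infty$ and $1\le r\le\infty$ we use the mixed norm
\[
  \norm{g}_{p,r;i}=\norm{\left(\E_i|g|^r\right)^{1/r}}_p ,
\]
where for $r=\infty$ the inner expression is the essential supremum of $|g|$ over $x_i$.

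\begin{thm}\label{thm:main}
For each real $d>2$ there is a constant $K_d$ with the following property. Let $2\le r\le\infty$, and
define $p$ by
\begin{equation}
  \frac1r+\frac{d-1}p=\frac d2. \label{eq:pr}
\end{equation}
Then for every probability space, every $n$ and every real valued $f\in L^2(\mu^n)$,
\begin{equation}
  W_d(f)\le K_d\sum_{i=1}^n\norm{\Delta_if}_{p,r;i}^2. \label{eq:main}
\end{equation}
In particular (take $r=\infty$), if $0\le f\le1$, then
\begin{equation}
  W_d(f)\le K_d\sum_{i=1}^nI_f(i)^{d/(d-1)}. \label{eq:LW}
\end{equation}
For $d\ge3$ one can take $K_d=K^d$ with a universal constant $K$.
\end{thm}

For bounded functions, and in terms of the largest influence, we also get the right dependence on $d$.

\begin{thm}\label{thm:sharp}
There is a universal constant $K$ such that the following holds on every probability space. Let
$f:\Omega^n\to[0,1]$ be measurable, let $0<\delta<1$, and suppose that $I_f(i)\le\delta$ for all $i$.
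Put $L=\log(1/\delta)$. Then for each integer $d$ with $3\le d\le L+1$,
\begin{equation}
  W_d(f)\le\frac Kd\,\delta^{1/(d-1)}\sum_{i=1}^nI_f(i), \label{eq:sharp}
\end{equation}
and for $\rho=e^{-t}$ with $1/L\le t\le L/16$,
\begin{equation}
  \Stab_\rho(f)\le K\rho\sqrt{t/L}\;e^{-2\sqrt{tL}}\sum_{i=1}^nI_f(i). \label{eq:stab}
\end{equation}
\end{thm}

\begin{rem}\label{rem:cube}
Let $d\ge3$ be an integer, and let $f$ be the indicator of $[0,\varepsilon]^d$ in $[0,1]^d$. Then
\[
  W_d(f)=\varepsilon^d(1-\varepsilon^d),\qquad I_f(i)=\varepsilon^{d-1},\qquad
  \norm{\Delta_if}_{p,r;i}\le2\varepsilon^{1/r+(d-1)/p}.
\]
Letting $\varepsilon\to0$, we see that \eqref{eq:main} fails for every smaller $p$, and \eqref{eq:LW}
for every larger exponent. The choice $\varepsilon=\delta^{1/(d-1)}$ shows that \eqref{eq:sharp} is
sharp up to a universal factor for all the allowed $d$ and $\delta$. The same is true of
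\eqref{eq:stab} when $t^3\le L$. Indeed, $\Stab_\rho(f)\ge\rho^dW_d(f)$, and for
$d-1=\lceil\sqrt{L/t}\,\rceil$ we have $t(d-1)+L/(d-1)\le2\sqrt{tL}+1$.
\end{rem}

\begin{rem}
Both \eqref{eq:LW} and \eqref{eq:sharp} fail for $d=2$, even for the uniform measure on $\{0,1\}^n$.
Let $f$ be the indicator of $\{\sum_ix_i>(n+s\sqrt n)/2\}$ and let $\phi$ be the standard normal
density. All influences are equal, and as $n\to\infty$ we have $\sum_iI_f(i)^2\to4\phi(s)^2$ and
$W_2(f)\to(1+s^2/2)\phi(s)^2$. Here $s$ can be arbitrarily large.
\end{rem}

We do not know whether $K^d$ in Theorem \ref{thm:main} can be replaced by a universal constant.

\subsection{Background and consequences of Theorems \ref{thm:main} and \ref{thm:sharp}}

The Loomis--Whitney inequality \cite{LW} implies that
$\mu^d(A)\le\frac1d\sum_i\mu^{d-1}(A_i)^{d/(d-1)}$, where $A_1,\ldots,A_d$ are the projections of
$A\subseteq\Omega^d$ along the axes. For $n=d$, $f=\mathbf 1_A$ and $\mu^d(A)\le1/2$, inequality
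\eqref{eq:LW} gives this back up to the constant. Likewise, for $n=d$ inequality \eqref{eq:main} is a
mixed-norm inequality of a classical type, see \cite{BF}. The content of Theorem \ref{thm:main} is
that the level takes over the role of the dimension, so that $n$ is arbitrary.

Benjamini, Kalai and Schramm \cite{BKS} proved that for Boolean functions on the uniform cube,
$\sum_iI_f(i)^2\to0$ implies $W_d(f)\to0$ for all $d$. Keller and Kindler \cite{KK} gave quantitative
bounds on biased cubes. Their constants grow with the bias, and they note that the theorem of
\cite{BKS} fails when $p_{min}$ is polynomially small in $n$. For Boolean functions on a biased cube
with equal influences, one can get \eqref{eq:LW} up to logarithmic factors by playing their Lemma 6
off against the Efron--Stein inequality. Caravenna and Donadini \cite{CD} treat general variables,
assuming that the restrictions of $f$ to lines lie in a space on which an $L^q$ norm, $q>2$, is
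dominated by the $L^2$ norm. The global hypercontractivity of \cite{KLLM} avoids $p_{min}$ by
assuming bounds on the restrictions of $f$ obtained by fixing a few variables. The distribution-free
influence inequalities of \cite{BKKKL,FK,Fri,Kel} bound the variance rather than the low levels. The
form given in \cite{FK}, namely $\Var(f)\le K\sum_iI_f(i)/\log(1/\delta)$, follows from \eqref{eq:ES}
and the extreme case $d=\lfloor L+1\rfloor$ of \eqref{eq:sharp}.

\medskip

In the next two corollaries $f_n$ is a $[0,1]$-valued function of $n$ variables, and the underlying
probability space is allowed to change with $n$. The first is a version of the theorem of \cite{BKS}
for arbitrary product spaces.

\begin{cor}\label{cor:BKS}
Let $d\ge3$ be an integer. If $\sum_iI_{f_n}(i)^{d/(d-1)}\to0$, then $W_d(f_n)\to0$, and this is false
for every larger exponent. If $\sum_iI_{f_n}(i)^s\to0$ for all $s>1$, then $\Stab_\rho(f_n)\to0$ for
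all $\rho\in(0,1)$, and no single $s>1$ is sufficient for this.
\end{cor}

If all influences are at most $n^{-\alpha}$, the claim of \cite{Hat} would have improved the
Efron--Stein inequality by a factor of order $\alpha\log n$. The true factor is a step function of
$\alpha$.

\begin{cor}\label{cor:stairs}
Let $0<\alpha<1$, and suppose that $I_{f_n}(i)\le n^{-\alpha}$ for all $i$. Then, as $n\to\infty$,
\[
  \Var(f_n)\le\frac1{\lceil1/(1-\alpha)\rceil}\sum_{i=1}^n\norm{\Delta_if_n}_2^2+o(1).
\]
The factor in front of the sum cannot be decreased, even for indicators of monotone events.
\end{cor}

\begin{proof}[Proof of the corollaries]
The positive statements of Corollary \ref{cor:BKS} follow from \eqref{eq:LW} and
$\Stab_\rho(f)\le W_d(f)+\rho^d$. For Corollary \ref{cor:stairs}, put $c=\lceil1/(1-\alpha)\rceil$. We
may assume that $\sum_i\norm{\Delta_if_n}_2^2\le c$, and by \eqref{eq:ES} it is enough to show that
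$W_{c-1}(f_n)\to0$. If $\alpha>1/2$, choose $d>2$ with $c-1\le d<1/(1-\alpha)$. Then \eqref{eq:LW} gives
$W_{c-1}(f_n)\le K_dn^{1-\alpha d/(d-1)}\to0$. If $\alpha\le1/2$, then $c=2$. The Cauchy--Schwarz
inequality gives $\Vert f_{\{i\}}\Vert_2^2\le I_f(i)\norm{\Delta_if}_2^2$, so $W_1(f_n)\le2n^{-\alpha}$.

For the negative statements we use tribes. Fix an integer $w\ge2$ and $0<\lambda\le1/(2w)$. Put
$M=\lfloor n/w\rfloor$ and $\varepsilon=(\lambda/M)^{1/w}$, and take $M$ disjoint sets of $w$
coordinates. Let $f_n$, on $[0,1]^n$, be the indicator that in at least one of these sets all
coordinates are at most $\varepsilon$. Then $I_{f_n}(i)\le\varepsilon^{w-1}\le n^{-1+1/w}$, and
\[
  \Var(f_n)\to e^{-\lambda}(1-e^{-\lambda}),\qquad
  \sum_i\norm{\Delta_if_n}_2^2\to w\lambda e^{-\lambda},\qquad
  W_w(f_n)\ge\lambda(1-\varepsilon^w)^{2M-1}\to\lambda e^{-2\lambda}.
\]
The lower bound is the contribution of those $S$ that lie within one of the $M$ sets. Since
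$\sum_iI_{f_n}(i)^s\to0$ for $s>w/(w-1)$, this settles Corollary \ref{cor:BKS}. For Corollary
\ref{cor:stairs} take $w=c$ and let $\lambda\to0$.
\end{proof}

We close the introduction by describing the proofs. For Theorem \ref{thm:main} we use standard tools
(a random partition of the coordinates, symmetrization and Rosenthal's inequality) to pass to a square
function. Such square functions on general product spaces were used by Bourgain \cite{Bou}. The main
difficulty is to decide to which coordinate $i\in S$ a given value $f_S(x)$ should be charged. This is
done in Lemma \ref{lem:direction}, a pointwise relative of Han's entropy inequality \cite{Han} in which
the set $S$ is random too. Theorem \ref{thm:sharp} starts from the monotonization and the dyadic
subdivision of \cite{BKKKL} (see also \cite{Fri,Kel}). There the coordinate to be charged is selected
by a race of exponential clocks, which gives both the exact exponent and the factor $1/d$.

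\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

We may assume that $\Omega$ is finite and that all its points have positive mass. Indeed, $f$ is the
$L^2$ limit of its conditional expectations on the $n$th powers of suitable finite subalgebras of
$\mathcal F$. These conditional expectations commute with $\Delta_i$, and by the inequalities of Jensen
and Minkowski they do not increase the mixed norms. Put
\[
  \theta=\frac d{2(d-1)}\in\left(\tfrac12,1\right),\qquad q=\frac1{1-\theta},\qquad \eta=\frac2r .
\]
By \eqref{eq:pr}, the conjugate exponents of $p$ and $r$ satisfy
\begin{equation}
  \frac1{p'}=\frac{1-\eta}q+\frac\eta2,\qquad \frac1{r'}=(1-\eta)+\frac\eta2. \label{eq:conj}
\end{equation}
Thus $1\le r'\le2\le p'\le q$. In this section $C$ denotes constants that depend only on an upper bound
for $q$. For $d\ge3$ we have $q\le4$, so they are then universal.

Until the last paragraph of the section we fix an integer $1\le m\le d$ and a partition of
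$\{1,\ldots,n\}$ into blocks $B_1,\ldots,B_m$. The letter $S$ will stand for \emph{transversals}, that
is, sets with exactly one element in each block. We put $W=\sum_S\norm{f_S}_2^2$, and our aim is to show
that
\begin{equation}
  W\le C^m\sum_{i=1}^n\norm{\Delta_if}_{p,r;i}^2. \label{eq:aim}
\end{equation}
We may assume that $W>0$.

\subsection{Two moment inequalities}

Equip $Y_k=B_k\times\Omega$ with the product of the counting measure and $\mu$. For
$U\subseteq\{1,\ldots,m\}$ let $Y_U=\prod_{k\in U}Y_k$, with points $y_U$ and product measure $dy_U$. A
function $h$ on $Y_U$ defines a function on $\Omega^n$ by
\[
  \Lambda h(x)=\sum_{(j_k)\in\prod_{k\in U}B_k}h\left((j_k,x_{j_k})_{k\in U}\right).
\]
For $U=\emptyset$ both $h$ and $\Lambda h$ are the same constant. The next lemma is known, see \cite{GLZ}.

\begin{lem}\label{lem:rosenthal}
If $h\ge0$ on $Y_U$, then
\[
  \E(\Lambda h)^q\le C^{|U|}\sum_{V\subseteq U}\int\left(\int h\,dy_{U\setminus V}\right)^qdy_V .
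\]
\end{lem}

\begin{proof}
Rosenthal's inequality \cite{Ros} says that
$\E(\sum_jZ_j)^q\le C\left(\sum_j\E Z_j^q+(\sum_j\E Z_j)^q\right)$ for independent $Z_j\ge0$. This is the
case $|U|=1$. In general, apply it to the variables of one block while the others are held fixed, and
use induction on $|U|$ for each of the two resulting terms.
\end{proof}

\begin{lem}\label{lem:symm}
Fix a coordinate $i$. For each transversal $S\ni i$ let $\varphi_S$ be a function that depends only on
the coordinates in $S$, and put $Q=(\sum_{S\ni i}\varphi_S^2)^{1/2}$. Then
\[
  \sum_{S\ni i}\E f_S\varphi_S\le C^m\norm{\Delta_if}_{p,r;i}\norm{Q}_{p',r';i}.
\]
\end{lem}

\begin{proof}
The left hand side equals $\E(g\,\Delta_if)$, where
$g=\sum_{S\ni i}\prod_{j\in S\setminus\{i\}}\Delta_j\varphi_S$. By H\"older's inequality it suffices to
show that $\norm g_{p',r';i}\le C^m\norm Q_{p',r';i}$.

Let $i\in B_l$, and let $x'$ be an independent copy of $x$. For $U\subseteq\{1,\ldots,m\}\setminus\{l\}$
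let $x^U$ agree with $x'$ on the blocks $B_k$, $k\in U$, and with $x$ elsewhere. Put
$\psi_S=\sum_U(-1)^{|U|}\varphi_S(x^U)$, so that $g=\E_{x'}\sum_S\psi_S$. For $j\notin B_l$, exchanging
$x_j$ and $x_j'$ changes the sign of $\psi_S$ if $j\in S$, and has no effect on $\psi_S$ otherwise. Take
independent uniform signs $\epsilon_j$, and put $\epsilon_S=\prod_{j\in S\setminus\{i\}}\epsilon_j$. Let
$\norm\cdot_*$ be the $L^{r'}$ norm in $x_i$, followed by the $L^{p'}$ norm in all the other variables.
Jensen's inequality, the symmetry just described and the triangle inequality give
\[
  \norm g_{p',r';i}\le\Big\Vert\sum_S\psi_S\Big\Vert_*=\Big\Vert\sum_S\epsilon_S\psi_S\Big\Vert_*
  \le2^{m-1}\Big\Vert\sum_S\epsilon_S\varphi_S\Big\Vert_* .
\]
As $r'\le p'$, by Minkowski's inequality the last norm does not decrease if we take the $L^{p'}$ norm in
the signs first. For fixed $x$ the sum is a Walsh polynomial of degree $m-1$ whose $L^2$ norm is $Q(x)$.
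By Bonami's inequality \cite{Bon}, its $L^{p'}$ norm is at most $(p'-1)^{(m-1)/2}Q(x)$.
\end{proof}

\subsection{Finding a suitable direction}

We identify a transversal $S=\{j_1,\ldots,j_m\}$, $j_k\in B_k$, together with the values
$\xi_k=x_{j_k}$, with the point $\sigma=(S,x_S)=(j_k,\xi_k)_{k\le m}$ of $Y_1\times\cdots\times Y_m$. The
function
\[
  G(\sigma)=f_S(x)^2/W
\]
is a probability density on this space. We view it as a function of the $2m$ variables
$j_1,\xi_1,\ldots,j_m,\xi_m$. A set $A$ of these variables is \emph{admissible} if $j_k\in A$ whenever
$\xi_k\in A$. There are $3^m$ admissible sets, and unions and intersections of admissible sets are
admissible. Let $G_A$ be the marginal density of the variables in $A$: the $\xi_k\notin A$ are integrated
with respect to $\mu$, and the $j_k\notin A$ are summed over $B_k$. We abbreviate $G_{\{j_l\}}$ to $G_l$.
A sum of non-negative numbers is at least each of its terms, so
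\begin{equation}
  G_A\le G_{A\setminus\{j_k\}}\quad\mbox{if }j_k\in A,\ \xi_k\notin A. \label{eq:drop}
\end{equation}
At the points where $G>0$, and for $1\le l\le m$, define
\[
  a_l=\max\left\{G_A/G_l:\ j_l\in A,\ \xi_l\notin A\right\},\qquad
  b_l=\max\left\{G_A/G_l:\ \xi_l\in A\right\},
\]
where the maxima are over admissible sets. The following lemma is the key step.

\begin{lem}\label{lem:direction}
Let $T=2\cdot10^m$, and let $\sigma$ be a random point with density $G$. With probability at least $1/2$
there is an $l$ such that
\begin{equation}
  a_l(\sigma)\le T\,b_l(\sigma)^{1-1/d}. \label{eq:good}
\end{equation}
\end{lem}

\begin{proof}
\textbf{Step 1} For admissible $A,A'$ the expectation of $G_AG_{A'}/(G_{A\cup A'}G_{A\cap A'})$ is at
most the integral of $G_AG_{A'}/G_{A\cap A'}$ over the variables in $A\cup A'$, with the convention
$0/0=0$. Integrating first over $A\setminus A'$ and $A'\setminus A$, we see that this integral equals $1$.
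Similarly, the expectation of $G_l/G_{\{j_l,\xi_l\}}$ is at most $1$. These are $9^m+m\le10^m$ random
variables. So by Markov's inequality, with probability at least $1/2$,
\begin{equation}
  G_AG_{A'}\le T\,G_{A\cup A'}G_{A\cap A'}\ \mbox{ for all admissible }A,A',
  \quad\mbox{and}\quad b_l\ge1/T\ \mbox{ for all }l. \label{eq:super}
\end{equation}
Fix $\sigma$ with $G(\sigma)>0$ that satisfies \eqref{eq:super}, and evaluate all functions at $\sigma$.
We suppose that \eqref{eq:good} fails for every $l$, and derive a contradiction.

\textbf{Step 2} Let $M$ be the maximum of $G_A$ over the non-empty admissible sets, and let $A_0$ attain
it. By \eqref{eq:drop},
\begin{equation}
  G_A\le G_l\quad\mbox{if }j_l\in A\mbox{ and }A\mbox{ contains none of }\xi_1,\ldots,\xi_m.
  \label{eq:noxi}
\end{equation}
If $A_0$ contained none of the $\xi$'s, then for $j_l\in A_0$ we would have $M=G_l$. Hence $a_l=1$, and
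\eqref{eq:good} would hold because $b_l\ge1/T$. So $A_0$ contains some of them, and
\begin{equation}
  b_l=M/G_l\ge1\quad\mbox{whenever }\xi_l\in A_0. \label{eq:bl}
\end{equation}

\textbf{Step 3} We construct admissible sets $A_0\supseteq A_1\supseteq\cdots$ as follows. Suppose that
$A_{s-1}$ contains some $\xi_l$. Among such indices choose one, $l=l_s$, for which $b_l$ is the smallest.
Let $A'$ attain the maximum in the definition of $a_l$, and put $A_s=A_{s-1}\cap A'$. Then $A_s$ contains
$j_l$ but not $\xi_l$. By \eqref{eq:bl} and the failure of \eqref{eq:good},
\[
  G_{A'}=a_lG_l=Ma_l/b_l>TM\,b_l^{-1/d}.
\]
Since $G_{A_{s-1}\cup A'}\le M$, \eqref{eq:super} gives
\[
  G_{A_s}\ge\frac{G_{A_{s-1}}G_{A'}}{TM}>G_{A_{s-1}}\,b_{l_s}^{-1/d}.
\]
After $\nu$ steps, where $1\le\nu\le m\le d$, no $\xi_l$ is left. As the sets decrease, our choice of
indices ensures that $1\le b_{l_1}\le\cdots\le b_{l_\nu}$. Therefore
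\[
  G_{A_\nu}>M\,b_{l_\nu}^{-\nu/d}\ge M/b_{l_\nu}=G_{l_\nu}.
\]
But $j_{l_\nu}\in A_\nu$, so this contradicts \eqref{eq:noxi}.
\end{proof}

Call $\sigma$ \emph{good} if $G(\sigma)>0$ and \eqref{eq:good} holds for some $l$, and let $l(\sigma)$ be
the least such $l$. For $i\in B_l$ and $S\ni i$ put
\[
  \varphi_{i,S}(x)=
  \begin{cases}
    f_S(x) & \mbox{if }\sigma=(S,x_S)\mbox{ is good and }l(\sigma)=l,\\
    0 & \mbox{otherwise.}
  \end{cases}
\]
This function depends only on the coordinates in $S$, and Lemma \ref{lem:direction} says that
\begin{equation}
  \sum_{i=1}^n\sum_{S\ni i}\E f_S\varphi_{i,S}\ge W/2. \label{eq:half}
\end{equation}

\subsection{A bound on the square function}

\begin{lem}\label{lem:square}
Let $Q_i=(\sum_{S\ni i}\varphi_{i,S}^2)^{1/2}$ and $w_i=\sum_{S\ni i}\norm{f_S}_2^2$. Then
$\norm{Q_i}_{p',r';i}\le C^m\sqrt{w_i}$.
\end{lem}

\begin{proof}
Clearly $\norm{Q_i}_2\le\sqrt{w_i}$. By \eqref{eq:conj} and H\"older's inequality,
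$\norm{Q_i}_{p',r';i}\le\norm{Q_i}_{q,1;i}^{1-\eta}\norm{Q_i}_2^\eta$. So it is enough to prove that
\begin{equation}
  \norm{\E_iQ_i}_q\le C^m\sqrt{w_i}. \label{eq:endpoint}
\end{equation}
Let $i\in B_l$ and $U_0=\{1,\ldots,m\}\setminus\{l\}$. Throughout the proof the variable $j_l$ is set
equal to $i$, so that $G_l=w_i/W$. We may assume that this is positive.

\textbf{Step 1} For $U\subseteq U_0$ let $A(U)$ consist of $j_l$ and of all $j_k,\xi_k$ with $k\in U$. Put
\[
  \alpha_U(y_U)=G_{A(U)}/G_l,\qquad
  \beta_U(y_U,\xi_l)=G_{A(U)\cup\{\xi_l\}}/G_l,\qquad
  \alpha_U^*(y_U)=\max_{V\subseteq U}\alpha_V(y_V).
\]
Then $\alpha_\emptyset=1$, so $\alpha_U^*\ge1$, and
\begin{equation}
  \int\beta_U(y_U,\xi)\,\mu(d\xi)=\alpha_U(y_U),\qquad
  \int\alpha_U\,dy_{U\setminus V}=\alpha_V\quad\mbox{for }V\subseteq U. \label{eq:marg}
\end{equation}
By \eqref{eq:drop} we have $a_l=\alpha_{U_0}^*$ and $b_l=\max_U\beta_U$. Moreover,
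$f_S(x)^2=w_i\beta_{U_0}(\sigma)$ for $S\ni i$ and $\sigma=(S,x_S)$.

\textbf{Step 2} We dominate $Q_i$ pointwise by a multiple of
\[
  H(x)=\sum_{U\subseteq U_0}\Lambda\left[\beta_U(\cdot,x_i)\,(\alpha_U^*)^{-\theta}\right](x).
\]
Suppose that $\varphi_{i,S}(x)\ne0$, and let $\sigma=(S,x_S)$. Raising \eqref{eq:good} to the power
$2\theta=d/(d-1)<2$, we get $a_l(\sigma)^{2\theta}\le T^2b_l(\sigma)$. In the sum that defines $H(x)$,
keep only a set $U$ with $\beta_U(\sigma)=b_l(\sigma)$, and only the term whose indices belong to $S$.
This gives
\[
  H(x)\ge b_l(\sigma)\,a_l(\sigma)^{-\theta}\ge T^{-2}a_l(\sigma)^\theta .
\]
Hence $\varphi_{i,S}(x)^2\le w_iT^2H(x)\,\beta_{U_0}(\sigma)\,\alpha_{U_0}^*(\sigma)^{-\theta}$, and this
holds trivially also when $\varphi_{i,S}(x)=0$. The sum of
$\beta_{U_0}(\sigma)\alpha_{U_0}^*(\sigma)^{-\theta}$ over $S\ni i$ is the term $U=U_0$ of $H(x)$.
Therefore
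\begin{equation}
  Q_i\le T\sqrt{w_i}\,H. \label{eq:dom}
\end{equation}

\textbf{Step 3} By \eqref{eq:marg}, $\E_iH=\sum_U\Lambda h_U$, where $h_U=\alpha_U(\alpha_U^*)^{-\theta}$.
For $V\subseteq U$ we have $\alpha_U^*\ge\alpha_V$, so \eqref{eq:marg} also gives
$\int h_U\,dy_{U\setminus V}\le\alpha_V^{1-\theta}=\alpha_V^{1/q}$. Lemma \ref{lem:rosenthal} now yields
\[
  \E(\Lambda h_U)^q\le C^m\sum_{V\subseteq U}\int\alpha_V\,dy_V\le(2C)^m .
\]
Summing over the $2^{m-1}$ sets $U$ and using \eqref{eq:dom}, we obtain \eqref{eq:endpoint}.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:main}}

Note that $\sum_iw_i=mW$. By \eqref{eq:half}, Lemmas \ref{lem:symm} and \ref{lem:square} and the
Cauchy--Schwarz inequality,
\[
  \frac W2\le C^m\sum_{i=1}^n\norm{\Delta_if}_{p,r;i}\sqrt{w_i}
  \le C^m\sqrt{mW}\left(\sum_{i=1}^n\norm{\Delta_if}_{p,r;i}^2\right)^{1/2},
\]
which proves \eqref{eq:aim}.

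Finally, put each coordinate into one of the $m$ blocks uniformly and independently. A given set of $m$
coordinates becomes a transversal with probability $m!/m^m\ge e^{-m}$. Taking expectations in
\eqref{eq:aim}, we bound the weight of $f$ on level $m$ by $(eC)^m\sum_i\norm{\Delta_if}_{p,r;i}^2$.
Summing over $1\le m\le d$ gives \eqref{eq:main}, with $K_d\le K^d$ for $d\ge3$. If $0\le f\le1$ and
$r=\infty$, then $\norm{\Delta_if}_{p,\infty;i}^2\le I_f(i)^{2/p}$ and $2/p=d/(d-1)$, which gives
\eqref{eq:LW}. \qed

\section{Proof of Theorem \ref{thm:sharp}}

In this section $C$ denotes universal constants. We first prove \eqref{eq:stab}. Put
\[
  a=\sqrt{tL}\ge1,\qquad\ell=\sqrt{L/t}\ge4,\qquad\mbox{so that}\quad L=a\ell,\quad t=a/\ell .
\]
Let $u_i$ be the difference between the essential supremum and the essential infimum of $f$ over $x_i$.
Then $0\le u_i\le1$ and $\E u_i\le I_f(i)$. We show that if $0\le f\le1$ and $\E u_i\le e^{-L}$ for all
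$i$, then
\begin{equation}
  \rho^{-1}\Stab_\rho(f)\le\frac C\ell\,e^{-2a}\sum_{i=1}^n\E u_i. \label{eq:aim2}
\end{equation}

\subsection{Reduction to increasing functions}

The conditional expectations used at the start of Section \ref{sec:main} do not increase $\E u_i$, so we
may assume that $\Omega$ is finite. Represent its points by subintervals of $[0,1]$, and approximate once
more, now using the dyadic subalgebras. Thus it is enough to treat $\Omega=\{1,\ldots,2^R\}$ with the
uniform measure.

Next, let $f^*$ be obtained from $f$ by sorting its values in increasing order on each line in a
direction $j$. This preserves $\E f$ and $u_j$. Sorting respects the pointwise order of functions. So for
$i\ne j$ we have $\max_{x_i}f^*\le(\max_{x_i}f)^*$ and $\min_{x_i}f^*\ge(\min_{x_i}f)^*$, and $\E u_i$ does
not increase. For the same reason, monotonicity in direction $i$ is preserved. With
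$\E_B=\prod_{i\in B}\E_i$ we have
\[
  \Stab_\rho(f)+(\E f)^2=\sum_{B\subseteq\{1,\ldots,n\}}(1-\rho)^{|B|}\rho^{n-|B|}\norm{\E_Bf}_2^2 .
\]
If $j\in B$, then $\E_Bf^*=\E_Bf$. If $j\notin B$, then $\norm{\E_Bf}_2^2$ is an average of inner products
of restrictions of $f$ to two lines in direction $j$, and by the rearrangement inequality sorting does not
decrease these. Hence $\Stab_\rho(f^*)\ge\Stab_\rho(f)$. After sorting in each direction in turn, we may
assume that $f$ is increasing (in the weak sense) in every coordinate.

\subsection{A hypercontractive inequality}

For $0\le\kappa\le R$ let $P_\kappa$ be the conditional expectation on the partition of $\Omega$ into
$2^\kappa$ equal intervals. Put $D_0=P_0$ and $D_\kappa=P_\kappa-P_{\kappa-1}$. If $g$ is increasing on
$\Omega$ and $\kappa\ge1$, then on each of the $2^{\kappa-1}$ intervals of generation $\kappa-1$ the
function $|D_\kappa g|$ is at most half the increment of $g$ over that interval. Therefore
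\begin{equation}
  \norm{D_\kappa g}_2^2\le2^{-\kappa}\left(g(2^R)-g(1)\right)^2. \label{eq:mono}
\end{equation}

For a function $g$ on $\Omega^n$ and $k\in\{0,\ldots,R\}^n$ let
$g_k=(D_{k_1}\otimes\cdots\otimes D_{k_n})g$. These functions are orthogonal, and $g_S$ is the sum of
those $g_k$ for which $k$ has support $S$. We write $[k]$ for the size of the support of $k$, and put
\[
  z(\kappa)=(\kappa+12)\log2,\qquad N(k)=\sum_{j:\,k_j\ne0}z(k_j).
\]
The next lemma is a tensorized dyadic form of the Hardy--Littlewood--Sobolev inequality.

\begin{lem}\label{lem:hyper}
For every real valued $g$ on $\Omega^n$ we have $\sum_ke^{-N(k)/2}\norm{g_k}_2^2\le\norm g_{4/3}^2$.
\end{lem}

\begin{proof}
The left hand side is $\norm{J^{\otimes n}g}_2^2$, where
$J=D_0+\frac18\sum_{\kappa\ge1}2^{-\kappa/4}D_\kappa$. By duality it suffices to show that $J^{\otimes n}$
is a contraction from $L^2$ to $L^4$. By Minkowski's inequality this property passes to tensor products,
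so we may take $n=1$.

For $\kappa\ge1$ put $h_\kappa=2^{-\kappa/4}D_\kappa g$ and $s_\kappa=\norm{D_\kappa g}_2$, and let
$h=\sum_{\kappa\ge1}h_\kappa$. As $h_\kappa$ is constant on intervals of measure $2^{-\kappa}$, we have
$\norm{h_\kappa}_\infty\le2^{\kappa/4}s_\kappa$. Thus
\[
  \norm h_4^2=\norm{h^2}_2\le2\sum_{\kappa\le\kappa'}\norm{h_\kappa}_\infty\norm{h_{\kappa'}}_2
  \le2\sum_{\kappa\le\kappa'}2^{(\kappa-\kappa')/4}s_\kappa s_{\kappa'}\le13\sum_{\kappa\ge1}s_\kappa^2 .
\]
If $c$ is a constant and $\E X=0$, then the bound $4cX^3\le2c^2X^2+2X^4$ gives
\[
  \E(c+X)^4\le c^4+8c^2\E X^2+3\E X^4\le\left(c^2+4\norm X_4^2\right)^2 .
\]
Taking $c=\E g$ and $X=h/8$, we get
$\norm{Jg}_4^2\le(\E g)^2+\frac{52}{64}\sum_\kappa s_\kappa^2\le\norm g_2^2$.
\end{proof}

\subsection{Completion of the proof of Theorem \ref{thm:sharp}}

\textbf{Step 1} We distribute each $\norm{f_k}_2^2$ among the coordinates in the support of $k$. Let
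$\mathcal E$ be an exponential random variable with mean $1$, and for $\kappa\ge1$ let $\nu_\kappa$ be the
law of $e^{-z(\kappa)/2}(1+\ell\mathcal E)$. Given $k$, take independent clocks with laws $\nu_{k_j}$, one
for each $j$ in the support of $k$, and let $Z_k$ be their minimum (with $Z_0=\infty$). Coordinate $i$
receives the fraction of $\norm{f_k}_2^2$ given by the probability that its clock is the smallest.

For $v>0$ put $c_v(0)=1$, $c_v(\kappa)=\sqrt{\rho\,\nu_\kappa((v,\infty))}$ for $1\le\kappa\le R$, and
$c_v(R+1)=0$. This sequence is non-increasing, so the operator
\[
  A_v=\sum_{\kappa=0}^Rc_v(\kappa)D_\kappa=\sum_{\kappa=0}^R\left(c_v(\kappa)-c_v(\kappa+1)\right)P_\kappa
\]
preserves non-negativity. Let $A_v^{(i)}$ denote $A_v$ applied in every coordinate except the $i$th, and
let $D_\kappa^{(i)}$ denote $D_\kappa$ applied in the $i$th coordinate. For $k\ne0$ the smallest clock is
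almost surely unique. Conditioning on the value of the $i$th clock, we get
\begin{equation}
  \rho^{-1}\Stab_\rho(f)=\sum_{k\ne0}\rho^{[k]-1}\norm{f_k}_2^2
  =\sum_{i=1}^n\sum_{\kappa=1}^R\int\big\Vert D_\kappa^{(i)}A_v^{(i)}f\big\Vert_2^2\,\nu_\kappa(dv).
  \label{eq:race}
\end{equation}
The function $A_v^{(i)}f$ is increasing in $x_i$, and its total increment in this direction is
$A_v^{(i)}u_i$. By \eqref{eq:mono}, the integrand in \eqref{eq:race} is at most
$2^{-\kappa}\Vert A_v^{(i)}u_i\Vert_2^2$. Since $u_i$ does not depend on $x_i$, we have
$\Vert A_v^{(i)}u_i\Vert_2^2=\sum_k\rho^{[k]}\Prob(Z_k>v)\norm{(u_i)_k}_2^2$. Hence
\begin{equation}
  \rho^{-1}\Stab_\rho(f)\le\sum_{i=1}^n\sum_k\rho^{[k]}\Gamma(k)\norm{(u_i)_k}_2^2,\qquad
  \Gamma(k)=\E\sum_{\kappa=1}^R2^{-\kappa}\nu_\kappa\left((0,Z_k)\right). \label{eq:Gamma}
\end{equation}

\textbf{Step 2} We estimate $\Gamma(k)$. Write $m=[k]$ and $N=N(k)$. Clearly $\Gamma(0)\le1$, so let
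$m\ge1$. The number $\nu_\kappa((0,v))$ is at most $ve^{z(\kappa)/2}/\ell$, and it vanishes unless
$e^{-z(\kappa)/2}<v$. Since $2^{-\kappa}=2^{12}e^{-z(\kappa)}$, summing a geometric series gives
\[
  \sum_\kappa2^{-\kappa}\nu_\kappa((0,v))\le Cv^2/\ell .
\]
The function $z\mapsto(ve^{z/2}-1)_+$ is convex, so
\[
  \Prob(Z_k>v)=\exp\Big(-\frac1\ell\sum_{j:\,k_j\ne0}\big(ve^{z(k_j)/2}-1\big)_+\Big)
  \le\exp\Big(-\frac m\ell\big(ve^{N/(2m)}-1\big)_+\Big).
\]
In other words, $Z_k$ is stochastically dominated by $e^{-N/(2m)}(1+\ell\mathcal E/m)$. It follows that
\begin{equation}
  \Gamma(k)\le\frac C\ell\,\E Z_k^2\le\frac{2C}\ell\left(1+\frac\ell m\right)^2e^{-N/m}.
  \label{eq:Gammabound}
\end{equation}

\textbf{Step 3} We claim that for all $k$,
\begin{equation}
  \rho^m\Gamma(k)\le\frac C\ell\,e^{-2a}\left(1+e^{(L-N)/2}\right). \label{eq:mult}
\end{equation}
Suppose first that $m\ge2$, and put $s=\ell/m$. As $a\ge1$ and $s+1/s\ge2$,
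\[
  \rho^me^{-L/m}=e^{-a(s+1/s)}\le e^{-2a}e^{2-s}.
\]
Now \eqref{eq:mult} follows from \eqref{eq:Gammabound}, because $(1+s)^2e^{-s}$ is bounded and
$e^{(L-N)/m}\le1+e^{(L-N)/2}$. If $m\le1$, then Step 2 gives $\Gamma(k)\le C\ell e^{-N/2}$. As $a\ge1$ and
$\ell\ge4$,
\[
  e^{L/2-2a}=e^{a(\ell/2-2)}\ge e^{\ell/2-2}\ge\ell^2/16,
\]
and \eqref{eq:mult} holds in this case too.

\textbf{Step 4} Insert \eqref{eq:mult} into \eqref{eq:Gamma} and apply Lemma \ref{lem:hyper} to $u_i$:
\[
  \rho^{-1}\Stab_\rho(f)\le\frac C\ell\,e^{-2a}\sum_{i=1}^n
  \left(\norm{u_i}_2^2+e^{L/2}\norm{u_i}_{4/3}^2\right).
\]
Since $0\le u_i\le1$ and $\E u_i\le e^{-L}$, we have $\norm{u_i}_2^2\le\E u_i$ and
$\norm{u_i}_{4/3}^2\le(\E u_i)^{3/2}\le e^{-L/2}\E u_i$. This proves \eqref{eq:aim2}, and with it
\eqref{eq:stab}, for every $f$ as in the theorem, increasing or not.

It remains to deduce \eqref{eq:sharp}. For $d=3$ and $d=4$ it follows from \eqref{eq:LW}. For
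$5\le d\le L+1$ take $t=L/(d-1)^2$, which lies between $1/L$ and $L/16$. Then $\ell=d-1$ and
$\rho^{d-1}=e^{-a}=\delta^{1/(d-1)}$, so \eqref{eq:stab} gives
\[
  W_d(f)\le\rho^{-d}\Stab_\rho(f)\le\frac C{d-1}\,\delta^{1/(d-1)}\sum_{i=1}^nI_f(i).
\]
Theorem \ref{thm:sharp} is proved. \qed

\end{document}
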